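# A Rounding Proof of Total Unimodularity for Stochastic Programs

Claude

*Autonomous unpublished manuscript*

Kong, Schaefer and Ahmed showed that a two-stage stochastic program with a fixed technology matrix is totally unimodular if its technology and recourse matrices are totally unimodular with respect to a common vector of signs. Their proof rests on the theorem of Ghouila-Houri. We prove the result directly from the definitions, by rounding the first-stage term of every constraint down and the second-stage term up. The argument uses the hypothesis only for one or two columns at a time and needs no theorem on total unimodularity. We also give short proofs of their sufficient condition for random technology matrices, and of their theorem that, for a totally unimodular program with integer right-hand side, an extreme point at which the L-shaped method stops has an integral first stage.

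Key words: Stochastic Integer Programming; Total Unimodularity; Laminar Family; Rounding; L-shaped Method

---

## 1. Introduction

A two-stage stochastic mixed-integer program with scenarios $k=1,\dots,K$ and probabilities $p^k$ can be written as

$$\min\ c^Tx+\sum_{k=1}^K p^k(d^k)^Ty^k \tag{1}$$

subject to

$$T^kx+W^ky^k\ge h^k,\quad 1\le k\le K, \tag{2}$$

$$x\in\mathbb Z_+^{n_1},\quad y^k\in\mathbb R_+^{l}\times\mathbb Z_+^{n_2-l},\quad 1\le k\le K. \tag{3}$$

Each *technology matrix* $T^k$ and each *recourse matrix* $W^k$ has $m$ rows. The technology matrix is *fixed* if $T^k=T$ for all $k$. The constraints (2) have the coefficient matrix

$$B=\begin{pmatrix}T^1&W^1&&\\ \vdots&&\ddots&\\ T^K&&&W^K\end{pmatrix}, \tag{4}$$

with $N=n_1+Kn_2$ columns. We label row $i$ of scenario $k$ by $(k,i)$. Writing $z=(x,y)=(x,y^1,\dots,y^K)$ and stacking the $h^k$ into $h$, we let $P=\{z\in\mathbb R_+^N: Bz\ge h\}$. A matrix is *totally unimodular* (TU) if all its square submatrices have determinant $0$ or $\pm1$.

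Kong, Schaefer and Ahmed [7] introduced total unimodularity with respect to a vector in order to find conditions under which $B$ is TU. Their principal condition [7, Theorem 5] is the main subject of this paper. We also treat their condition for random technology matrices [7, Theorem 6] and their result on the L-shaped method [7, Theorem 10]. They derive the first two results from the criterion of Ghouila-Houri [4], and the third from the theorem of Hoffman and Kruskal [6]. Sun et al. [9] later gave sufficient conditions for multistage programs.

Our argument has several antecedents. Rounding cumulative sums and taking differences is an old device, used by Bartholdi [1] in cyclic scheduling and by Haverkort et al. [5] on rooted trees. Bertsimas et al. [2] proved the integrality of several polyhedra by rounding. The closest classical result is Edmonds' theorem that the incidence matrix of the union of two laminar families is TU ([3]; see [8, Theorem 41.11]). We find that the condition of [7] is, up to signs, an instance of this situation, although we do not use Edmonds' theorem. Our contribution is this identification and the direct proof that it permits.

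Section 2 recalls the notion introduced in [7] and derives a rounding property from it. Section 3 proves the two sufficient conditions. The entire proof of the main theorem consists of Propositions 1 and 2 and the proof of Theorem 1. Section 4 turns to optimization, and Section 5 compares the arguments with the earlier ones.

## 2. Total Unimodularity with Respect to a Vector

We state the definition from [7] using signs in place of the two classes of a partition.

**Definition 1** *Let $v\in\{0,\pm1\}^m$. A $(0,\pm1)$ matrix with columns $a_1,\dots,a_n\in\mathbb R^m$ is $TU(v)$ if every $J\subseteq\{1,\dots,n\}$ admits signs $\sigma_j=\pm1$, $j\in J$, for which $r=\sum_{j\in J}\sigma_ja_j$ satisfies*

$$|r_i|\le1\quad\text{and}\quad v_ir_i\le0,\qquad 1\le i\le m. \tag{5}$$

*A set of matrices is $TU(v)$ if each of its members is.*

Call a matrix *laminar* if, after some columns are negated, it is a $(0,1)$ matrix in which the supports of any two columns are disjoint or nested.

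**Proposition 1** *Let $v\in\{\pm1\}^m$ and let $A$ be $TU(v)$. Multiplying row $i$ of $A$ by $-v_i$, for every $i$, gives a laminar matrix.*

**Proof:** After the multiplication, (5) says that $r\in\{0,1\}^m$. By the case $|J|=1$, we can negate columns so that all of them are $(0,1)$ vectors. By the case $|J|=2$, for any two columns $a,b$, one of $a+b$, $a-b$, $b-a$ is a $(0,1)$ vector. (The choice $-a-b$ is possible only if $a=b=0$.) Their supports are therefore disjoint or nested. □

Floors and ceilings of vectors are taken entrywise.

**Proposition 2** *Let $A$ be a laminar matrix with $n$ columns. For every $u\in\mathbb R^n$ there is a $u'\in\mathbb Z^n$ with $\|u'-u\|_\infty<1$ and $Au'=\lfloor Au\rfloor$. The same statement holds with ceilings.*

**Proof:** We use induction on $n$, the case $n=0$ being trivial. Negating columns, together with the matching entries of $u$ and $u'$, we may assume that $A$ is a $(0,1)$ matrix. Order the columns so that $A=(A_0|a)$, where $a$ has a support $S$ of smallest size, and write $u=(u_0,t)$.

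The support of each column of $A_0$ contains $S$ or misses $S$. Hence $A_0u_0$ takes a single value $s$ on $S$ (put $s=0$ if $S$ is empty). Comparing entries on $S$ and off $S$ gives

$$\lfloor A_0u_0+ta\rfloor=\lfloor A_0u_0\rfloor+t'a,\qquad\text{where } t'=\lfloor s+t\rfloor-\lfloor s\rfloor. \tag{6}$$

Since $|t'-t|<1$, we may take $u'=(u_0',t')$, with $u_0'$ supplied by induction. For ceilings, apply the result to $-u$ and negate. □

The converse of Proposition 1 is not needed below, but it shows that nothing was lost by looking only at sets of at most two columns.

**Corollary 1** *For $v\in\{\pm1\}^m$, a matrix is $TU(v)$ if and only if multiplying row $i$ by $-v_i$, for every $i$, makes it laminar.*

**Proof:** Necessity is Proposition 1. Conversely, suppose that the rescaled matrix $A$ is laminar, and let $e$ be the incidence vector of a column set $J$. Apply Proposition 2 to $u=e/2$. Then $\sigma=e-2u'$ is $\pm1$ on $J$ and zero elsewhere, and $A\sigma=Ae-2\lfloor Ae/2\rfloor\in\{0,1\}^m$. □

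## 3. Proving That a Stochastic Program Is Totally Unimodular

The main theorem now follows from the identity

$$\lfloor\alpha\rfloor+\lceil\beta\rceil=\alpha+\beta\qquad\text{whenever }\alpha+\beta\in\mathbb Z. \tag{7}$$

**Theorem 1** *(Kong et al. [7, Theorem 5]) Let the technology matrix $T$ be fixed, and let $\{T,W^1,\dots,W^K\}$ be $TU(v)$ for some $v\in\{\pm1\}^m$. Then $B$ is TU.*

**Proof:** Multiply every row $(k,i)$ of $B$ by $-v_i$. This changes subdeterminants only in sign, so by Proposition 1 we may assume that $T,W^1,\dots,W^K$ are laminar. For any $z=(x,y^1,\dots,y^K)\in\mathbb R^N$, Proposition 2 then gives an integer vector $\hat z=(\hat x,\hat y^1,\dots,\hat y^K)$ with

$$\|\hat z-z\|_\infty<1,\qquad T\hat x=\lfloor Tx\rfloor,\qquad W^k\hat y^k=\lceil W^ky^k\rceil,\quad 1\le k\le K. \tag{8}$$

By (7), $B\hat z$ agrees with $Bz$ in every row in which $Bz$ is an integer.

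Let $C$ be a nonsingular square submatrix of $B$ with column set $J$, and let $b$ be an integer vector. Take $z$ equal to $C^{-1}b$ on $J$ and zero elsewhere. Then $\hat z$ also vanishes outside $J$, and $B\hat z=Bz=b$ on the rows of $C$. Thus $C^{-1}b=\hat z_J$ is integral. As $b$ was arbitrary, $C^{-1}$ is an integer matrix. The integers $\det C$ and $\det C^{-1}$ have product $1$, so $\det C=\pm1$. □

It would not be enough to assume that the blocks are TU.

**Example 1** *Let $K=2$, let $T$ be the $3\times3$ identity matrix, and let*

$$W^1=W^2=\begin{pmatrix}1&0&1\\1&1&1\\0&1&1\end{pmatrix}.$$

*This $(0,1)$ matrix has order three and determinant $1$, so it is TU. The rows $(1,1)$, $(1,2)$, $(1,3)$, $(2,3)$, $(2,1)$ of $B$ and the columns of $x_1,y^1_1,y^1_2,x_3,y^2_3$ form the incidence matrix of a cycle of length five, which has determinant $2$. Hence $B$ is not TU. In particular, Corollary 5 in the preprint of [7], which assumes only that $T=I$ and that $W$ is TU, needs a further hypothesis.*

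For the second sufficient condition, single columns already settle the matter.

**Theorem 2** *(Kong et al. [7, Theorem 6]) Let the matrix $\bar T$ obtained by stacking $T^1,\dots,T^K$ be TU, and let every $W^k$ be $TU(v)$ for all $v\in\{0,\pm1\}^m$. Then $B$ is TU.*

**Proof:** Suppose that a column $w$ of some $W^k$ has nonzero entries $w_i,w_j$ with $i\ne j$. Choose $v$ with $v_i=w_i$ and $v_j=-w_j$. Then $r=w$ violates (5) in row $i$ and $r=-w$ violates it in row $j$, a contradiction.

So every second-stage column of $B$ has at most one nonzero entry, which is $\pm1$. Expanding a subdeterminant of $B$ along its second-stage columns leaves $0$, $\pm1$, or a subdeterminant of $\bar T$ up to sign. □

## 4. Obtaining Integer Optimal Solutions

The linear relaxation of a TU program can have fractional optima. In the setting of Theorem 1, the rounding (8) repairs any of them.

**Corollary 2** *Assume the hypotheses of Theorem 1 and let $h$ be integral. If $z$ minimizes (1) over $P$, then the vector $\hat z$ constructed in the proof of Theorem 1 is optimal for (1) - (3).*

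**Proof:** In each rescaled row, (8) lowers one term by less than $1$ and raises the other by less than $1$. Thus $\|B\hat z-Bz\|_\infty<1$, with or without the rescaling, and also $\|\hat z-z\|_\infty<1$. Since $\hat z$, $B\hat z$ and $h$ are integral, $\hat z$ lies in $P$, and every constraint tight at $z$ is tight at $\hat z$. Hence $z+\varepsilon(z-\hat z)\in P$ for small $\varepsilon>0$. By the optimality of $z$, the integer point $\hat z$ costs no more than $z$. □

We now allow any TU matrix $B$, and apply the L-shaped method [10] to the linear relaxation. Put $q(y)=\sum_kp^k(d^k)^Ty^k$. The master problem replaces $q(y)$ by a variable $\theta$. Let $P^M$ be its feasible set when the method stops at an optimal solution $(\bar x,\bar\theta)$. As in [7], we use two defining features of the method.

(a) The cuts are valid: $(x,q(y))\in P^M$ for every $(x,y)\in P$.

(b) At termination $\bar\theta$ is the optimal expected recourse cost at $\bar x$. In particular, $\bar\theta=q(\bar y)$ for some $\bar y$ with $(\bar x,\bar y)\in P$.

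**Theorem 3** *(Kong et al. [7, Theorem 10]) Let $B$ be TU and let $h$ be integral. If $(\bar x,\bar\theta)$ is an extreme point of $P^M$, then $\bar x\in\mathbb Z_+^{n_1}$.*

**Proof:** Choose an integer $U$ so large that the polytope $P\cap[0,U]^N$ contains $(\bar x,\bar y)$. At a vertex of this polytope, the coordinates different from $0$ and $U$ solve a system $C\xi=b$, where $C$ is a nonsingular square submatrix of $B$ and $b$ is integral. By Cramer's rule, all vertices are integral.

Write $(\bar x,\bar y)=\sum_j\lambda_j(x_{(j)},y_{(j)})$ as a convex combination of vertices with positive weights. By (b),

$$(\bar x,\bar\theta)=\sum_j\lambda_j\big(x_{(j)},q(y_{(j)})\big).$$

By (a), the points on the right lie in $P^M$. Since $(\bar x,\bar\theta)$ is extreme, it equals each of them, and so $\bar x=x_{(1)}\in\mathbb Z_+^{n_1}$. □

The integrality of $h$ is implicit in the statement in [7] and is used in its proof. It cannot be dropped, as the problem of minimizing $x$ subject to $x\ge1/2$ shows.

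## 5. Conclusions

The proof of Theorem 1 in [7] is a brief reduction to the difficult direction of Ghouila-Houri's theorem, which carries the whole passage from signs to determinants. The standard proof of that direction combines an induction over minors, an analysis of a column of the adjugate, and a parity argument. One could also pass from Proposition 1 to Edmonds' theorem, whose usual proofs rely in turn on the total unimodularity of bipartite incidence matrices or network matrices. The proof given here replaces these results with the identities (6) and (7). Rounding the two stages in opposite directions is the counterpart of the exchange of partition classes in [7]. The proof also reveals which matrices satisfy the hypothesis (Corollary 1) and produces integer optima explicitly (Corollary 2).

Theorem 2 likewise needs no partition criterion, because its hypothesis allows only zero and signed unit columns in the recourse matrices. The proof of Theorem 3 keeps the map $(x,y)\mapsto(x,q(y))$ from [7], but does not show that $(\bar x,\bar y)$ is a vertex of $P$. This removes both the case distinction and the need for extreme point solutions of the subproblems.

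## References

[1] J. J. Bartholdi III. A guaranteed-accuracy round-off algorithm for cyclic scheduling and set covering. *Operations Research*, 29(3):501–510, 1981.

[2] D. Bertsimas, C. Teo, and R. Vohra. On dependent randomized rounding algorithms. *Operations Research Letters*, 24:105–114, 1999.

[3] J. Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, pages 69–87. Gordon and Breach, 1970.

[4] A. Ghouila-Houri. Caractérisation des matrices totalement unimodulaires. *Comptes Rendus de l'Académie des Sciences, Paris*, 254:1192–1194, 1962.

[5] H. Haverkort, D. Kübel, and E. Langetepe. Shortest-path-preserving rounding. arXiv:1905.08621, 2019.

[6] A. J. Hoffman and J. B. Kruskal. Integral boundary points of convex polyhedra. In *Linear Inequalities and Related Systems*, pages 223–246. Princeton University Press, 1956.

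[7] N. Kong, A. J. Schaefer, and S. Ahmed. Totally unimodular stochastic programs. Preprint, Optimization Online, 2006. Journal version: *Mathematical Programming*, 138:1–13, 2013. All statement numbers and comparisons above refer to the preprint.

[8] A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.

[9] R. Sun, O. V. Shylo, and A. J. Schaefer. Totally unimodular multistage stochastic programs. *Operations Research Letters*, 43(1):29–33, 2015.

[10] R. Van Slyke and R. J-B. Wets. L-shaped linear programs with applications to optimal control and stochastic programming. *SIAM Journal on Applied Mathematics*, 17:638–663, 1969.
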